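# Computing Equilibria of Succinct Extensive-Form Games without Dependence on Sequence Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that interact over time can face exponentially many situations, even when responding to any one behavior of the others is easy. Dudík and Gordon computed approximate extensive-form correlated equilibria with representations polynomial in the sequence complexity $\Gamma$, which counts all such situations. They asked when $\Gamma$ can be replaced by the best-response complexity $\Lambda$, which may be exponentially smaller. We give a sampling algorithm whose running time does not depend on $\Gamma$. Suppose that there are $N$ players, each moving at most $d$ times, and that under a fixed strategy profile nature can lead a player to at most $K$ information sets. The algorithm finds an $\varepsilon$-approximate equilibrium in time $K^{O(1)}(N\Lambda/\varepsilon)^{O(N\log 2d)}$, and in time polynomial in $K$, $\Lambda$ and $1/\varepsilon$ for two players. It needs no Markov chain sampling. We also show that the exponent must grow linearly with $N$, and that for a fixed number of players, $K$ and $\Lambda$ determine the query complexity of every game tree of polynomial depth up to a quasi-polynomial.

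## 1 INTRODUCTION

An artificial agent that negotiates or competes with others must plan for many possible histories. Extensive-form games (EFGs) model such interactions, and the extensive-form correlated equilibrium (EFCE) of von Stengel and Forges [2008] describes stable behavior in them. When the game tree is too large to store and can only be simulated, we would like to know how much of it an algorithm has to examine.

Dudík and Gordon [2009] formalized this setting as *succinct EFGs*. Their main theorem (Theorem 2) shows that a boosting algorithm returns an $\varepsilon$-approximate EFCE with high probability. In the unbiased case, it uses roughly $\Gamma/\varepsilon^2$ rounds and as many samples per round, where the *sequence complexity* $\Gamma$ is the total number of actions over all information sets. The theorem has two limitations. It assumes independent samples from distributions for which no efficient sampler is given. It also depends on $\Gamma$, which is typically exponential in the amount of information that players observe. The authors asked for cases in which the *best-response complexity* $\Lambda$ suffices instead. This is the size of the tree that one player faces when all other choices are fixed.

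Later work removed the first limitation. No-regret dynamics converge to EFCE [Celli et al., 2020; Morrill et al., 2021; Farina et al., 2022], even at a nearly linear rate [Anagnostides et al., 2023], and $\tilde O(\Gamma/\varepsilon^2)$ simulated plays suffice, up to factors polynomial in the depth [Bai et al., 2022; see also Song et al., 2022]. These bounds still count information sets, and the exact algorithm of Huang and von Stengel [2008] needs the whole tree. The closest bound known to us is that of Bai et al. [2022], in which the number of rounds scales with the number of information sets compatible with one pure strategy. That number can be exponential in $\Lambda$ already for three players. Double-oracle methods [Bošanský et al., 2014] and certificate methods [Zhang and Sandholm, 2020, 2021] often explore only a small part of a game, but their analyses do not bound that part in terms of $\Lambda$.

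In this paper we address the second limitation. Besides $\Lambda$, our bounds use the *chance complexity* $K$, the number of information sets of a player that nature alone can bring about. For every succinct EFG with $N$ players who each move at most $d$ times, we compute an $\varepsilon$-EFCE in time

$$K^{O(1)}\,(N\Lambda/\varepsilon)^{O(N\log 2d)} .$$

For a fixed number of players and no chance moves, this is quasi-polynomial in $\Lambda/\varepsilon$, whereas the earlier guarantees can be as large as $2^{\Omega(\Lambda)}$. The $N$ in the exponent can be replaced by the number of players who influence any one player's observations. For two players the time is polynomial. We complement these results with lower bounds in $K$, $\Lambda$ and $N$.

Our algorithm adds one device to a known regret minimizer. It keeps a running majority vote on every decision and lets a player disagree with the majority only logarithmically often in a play. We show that this restriction rarely obstructs any fixed deviation, yet confines nearly all of the computation to a small part of the game. The device borrows from limited discrepancy search [Harvey and Ginsberg, 1995] and heavy-path decomposition [Sleator and Tarjan, 1983]. The main work lies in analyzing it while the majorities change.

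## 2 DEFINITIONS

We mostly use the notation of Dudík and Gordon [2009]. There are players $n=1,\dots,N$ and nature. Player $n$ has information sets $I(n)$, and an information set $i$ has actions $1,\dots,A_i$, with $A_i\ge2$. A *strategy profile* $s$ assigns an action $s_i$ to each information set of each player. A *scenario* $\omega$ does the same for nature and is drawn from a product distribution. No path meets an information set twice. A pair $(s,\omega)$ determines a path from the root to a leaf, called its *play*. Utilities at leaves are scaled to $[0,1]$, and $u_n(s)$ is the expected utility of player $n$.

Players have perfect recall. Thus every $i\in I(n)$ has a unique *history*, consisting of the information sets and actions of $n$ that precede it. We write $i'\preceq i$ if $i'$ equals $i$ or occurs in this history. A pure strategy $y$ of $n$ *allows* $i$ if it agrees with the history of $i$.

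The *best-response tree* $\mathcal T_n(s,\omega)$ is the union of the plays of $(y,s_{-n},\omega)$ over all $y$. It consists of the nodes whose paths agree with $s_{-n}$ and $\omega$. Perfect recall gives the following fact, which we use repeatedly.

> If $y$ allows $i\in I(n)$, then $i$ has a node in $\mathcal T_n(s,\omega)$ exactly when the play of $(y,s_{-n},\omega)$ meets $i$. That node is unique.

### 2.1 SUCCINCT EXTENSIVE-FORM GAMES

A succinct EFG provides the root, the successors and information set of a node, the owner and number of actions of an information set, nature's distributions, and the utilities at a leaf. We count each such query, each random draw of an action, and each arithmetic or dictionary operation as one step. Scenarios are drawn lazily, one information set at a time.

In place of $\Gamma=\sum_n\sum_{i\in I(n)}A_i$, we assume that the following positive bounds are known.

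- $\Lambda$, the *best-response complexity*: every $\mathcal T_n(s,\omega)$ has at most $\Lambda$ nodes.
- $K$, the *chance complexity*: for every fixed $s$ and $n$, the plays of $(s,\omega)$ over all $\omega$ meet at most $K$ information sets of $n$.
- $d$: no player moves more than $d$ times on a path.
- $\nu$, the *influence number*: for each $n$ there is a set $P_n\ni n$ of at most $\nu$ players such that the information sets of $n$ met by the play of $(s,\omega)$ depend only on $\omega$ and the strategies of $P_n$.

We can always take $\nu=N$ and $K\le\Gamma$. Without chance moves we can take $K=d$. If the tree has depth $D$, then $\Lambda=O(D\Gamma)$. A path with $d$ moves of one player gives a best-response tree with at least $2d+1$ nodes, so we assume $d+2\le\Lambda$. Note also that $A_i\le\Lambda$.

Our running example is the *agenda game*. Three players settle $L$ binary issues in order. Each issue is assigned to two of the players, in rotation, and these two simultaneously name a bit. If they agree, the bit is announced to everyone and play continues. Otherwise the game ends. Utilities are arbitrary functions of the leaf. Here $\Lambda\le4L+1$ and $K,d\le L$. In contrast, $\Gamma\ge2^L$, and every pure strategy allows $2^{\Omega(L)}$ information sets. Our running time for this game is $(L/\varepsilon)^{O(\log L)}$.

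### 2.2 EQUILIBRIA IN EFGS

A *trigger* of player $n$ is a pair $\sigma=(i_0,a_0)$ with $i_0\in I(n)$. We write $\sigma\preceq i$ if $i_0\preceq i$. We set $z_\sigma(s)=1$ if $s_n$ allows $i_0$ and $s_{i_0}=a_0$, and $z_\sigma(s)=0$ otherwise. We also admit the *empty trigger* $\emptyset$, with $z_\emptyset=1$ and $\emptyset\preceq i$ for all $i$.

A *causal deviation* $\phi=(\sigma,y)$ leaves $s_n$ unchanged if $z_\sigma(s)=0$. Otherwise it replaces $s_i$ by $y_i$ wherever $\sigma\preceq i$. The actions of $y$ before $i_0$ are unused, so we always take $y$ to allow $i_0$. The *regret* is

$$r_\phi(s)=u_n(\phi(s_n),s_{-n})-u_n(s).$$

A distribution $p$ over profiles is an *$\varepsilon$-EFCE* if $\mathbb E_p[r_\phi(s)]\le\varepsilon$ for all causal deviations of all players. This is the definition of Dudík and Gordon, strengthened by the empty trigger. As in their paper, a deviation has one trigger.

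## 3 MAIN ALGORITHM

We first describe an unrestricted learning rule and then the restriction that we add to it. The rule is a sampled instance of extensive-form regret minimization [Morrill et al., 2021; Celli et al., 2020]. It combines counterfactual regret [Zinkevich et al., 2007], regret matching [Hart and Mas-Colell, 2000], time selection [Blum and Mansour, 2007] and external sampling [Lanctot et al., 2009].

In round $t$ we choose a distribution $x_t(\cdot\mid i)$ at each information set and draw a profile $s^t$, independently across information sets. We then draw $M$ scenarios. If $i\in I(n)$ has a node in $\mathcal T_n(s^t,\omega)$, let $v_t(i,a;\omega)$ be the utility of $n$ when $a$ is taken at that node and $(s^t,\omega)$ is followed afterwards. If there is no such node, let it be zero. Write $v_t(i,a)$ for its average over the $M$ scenarios, and $w_t(i)$ for the fraction of them in which the node exists.

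We maintain *regret tables* $R[i,\sigma,b]$, for triggers $\sigma\preceq i$ and actions $b$ at $i$. They start at zero and have increments

$$\Delta_t[i,\sigma,b]=z_\sigma(s^t)\,\bigl(v_t(i,b)-v_t(i,s^t_i)\bigr).\tag{1}$$

The distributions are chosen from earlier information sets to later ones. Let $x_t(i)$ be the probability that $s^t_n$ allows $i$, and let $x_t(\sigma)$ be the probability that $z_\sigma(s^t)=1$. Write $\sigma\prec i$ if $\sigma\preceq i$ and $\sigma$ is not located at $i$. With $R^+$ denoting the positive part of $R$, set

$$Q(a,b)=x_t(i)\,R^+[i,(i,a),b]+\sum_{\sigma\prec i}x_t(\sigma)\,R^+[i,\sigma,b].$$

These numbers involve only the distributions at information sets before $i$. We let $x_t(\cdot\mid i)$ be a stationary distribution for the rates $Q$, which is found by linear algebra:

$$\sum_a x_t(a\mid i)\,Q(a,b)=x_t(b\mid i)\sum_{a}Q(b,a)\quad\text{for all }b.\tag{2}$$

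This rule learns only at information sets that recur. In the agenda game, nothing evidently stops two players from agreeing on ever new strings, so that the third faces a new situation in every round. We prevent this by voting.

**Steps.** Encode the actions at each $i$ by the leaves of a binary tree of height at most $\lceil\log_2\Lambda\rceil$, in which every inner node has two children. Action 1 gets the all-zero codeword. A *step* is an information set together with an inner node of its code tree. Along a path in the game, each player passes through a sequence of steps and chooses a bit at each. By perfect recall, a step determines all earlier steps and bits of its player.

**Ballots.** A *ballot* is a pair $(e,f)$, where $e$ is a step and $f$ is a string with one binary flag for each earlier step of the same player. A ballot has a tally for each bit, initially zero. Its *leader* in a round is the bit with the larger tally at the start of that round, with ties going to 0.

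In a given round, a path is traced through each player's ballots as follows. Start with $f$ empty. At step $e$, pass through the ballot $(e,f)$. If the chosen bit is the leader, append 0 to $f$. Otherwise append 1 and call the passage a *dissent*. Paths that have dissented at different places therefore use different ballots from then on.

**Closed information sets.** Fix a budget $k$. An information set is *closed* in a round if its history, traced in that round, has at least $k$ dissents. Otherwise it is *open*. All later information sets of the same player after a closed one are also closed. At a closed information set, the player takes the *forced action*, obtained by following the leaders. With $k=\infty$ everything is open.

**Votes.** For each player $n$ and each sampled scenario $\omega$, prune $\mathcal T_n(s^t,\omega)$ by deleting everything below nodes in closed information sets of $n$. Each root-to-leaf path of the pruned tree is a *vote* of weight $1/M$. At the end of the round, each vote adds its weight to the tally of its bit in every ballot it passed through, for all $N$ players. The total weight of the votes in one round is at most

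$$W=N\Lambda .$$

> **Input:** succinct EFG, budget $k$, number of rounds $T$, sample size $M$
>
> For $t=1,\dots,T$:
> - At information sets not seen in earlier rounds, put all mass of $x_t(\cdot\mid i)$ on action 1. At other closed ones, put it on the forced action. At the rest, solve Eq. (2).
> - Draw $s^t$ from $x_t$, and draw $M$ independent scenarios.
> - Traverse $\mathcal T_n(s^t,\omega)$ for every player $n$ and every drawn $\omega$.
> - Add Eq. (1) to the tables of the open information sets.
> - Add the votes to the tallies.
>
> **Output:** the uniform distribution on $s^1,\dots,s^T$

Figure 1: *The algorithm.*

An unseen information set has an empty table and empty ballots. Hence action 1 both satisfies Eq. (2) and is the forced action there. Each profile is stored by listing where it differs from action 1.

The analysis rests on three claims, proved in Sections 3.1–3.3. Let $\varepsilon,\delta\in(0,1)$ and $\gamma=\ln(2N/\delta)$. The first claim controls the error from sampling scenarios.

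**Claim 1.** *For each player, fix in advance two functions from leaves to $[0,1]$. Let $\eta>0$ and*

$$M=\left\lceil\frac{K\ln\Lambda+\ln(8NT/\delta)}{2\eta^2}\right\rceil.\tag{3}$$

*With probability at least $1-\delta/2$, the following holds for all $t$, $n$ and $y$. For each function of player $n$, evaluated on the play of $(y,s^t_{-n},\omega)$, the average over the scenarios of round $t$ is within $\eta$ of the expectation over $\omega$.*

Let $\tilde r_{\phi,t}$ be the regret of $s^t$ computed from the scenarios of round $t$. For a strategy $y$ of $n$ and a set $J\subseteq I(n)$, define

$$\mathrm{Out}(y,J)=\sum_{t=1}^T\ \sum_{\substack{i\notin J,\ y\text{ allows }i\\ i\text{ open in round }t}}w_t(i).$$

Define $\mathrm{Exit}(y)$ as the sum over $t$ of the fraction of scenarios in round $t$ for which the play of $(y,s^t_{-n},\omega)$ meets a closed information set of $n$.

**Claim 2.** *With probability at least $1-\delta/2$, simultaneously for all players $n$, deviations $\phi=(\sigma,y)$ of $n$, and sets $J\subseteq I(n)$,*

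$$\sum_{t=1}^T\tilde r_{\phi,t}\le\Lambda\sqrt{32|J|T\gamma}+\mathrm{Out}(y,J)+\mathrm{Exit}(y).$$

The third claim is the core of the paper. It provides a small set $J$, chosen in hindsight, for which both error terms are small.

**Claim 3.** *Let $\lceil\log_2\Lambda\rceil\le k<\infty$ and $F=(5d)^{7k\nu}$. In every run of the algorithm, each player $n$ has a set $J_n\subseteq I(n)$ with $|J_n|\le KF$ such that for all $y$,*

$$\mathrm{Out}(y,J_n)+\mathrm{Exit}(y)\le W^2(3/4)^k\,T+2WkKF.$$

We can now state the main theorem.

**Theorem 4.** *Let $\eta=\varepsilon/(8d)$ and let $M$ be given by Eq. (3). The algorithm of Fig. 1 returns an $\varepsilon$-EFCE with probability at least $1-\delta$ in each of the following cases.*

*(a) The game is arbitrary, $k=\lceil\log_{4/3}(4W^2/\varepsilon)\rceil$ and $T=\lceil512\,W^2kKF\gamma/\varepsilon^2\rceil$. The running time is*

$$(K\gamma)^{O(1)}\,(N\Lambda/\varepsilon)^{O(\nu\log 2d)} .$$

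*(b) There are two players, $k=\infty$ and $T=\lceil4096\,dK\Lambda^3\gamma/\varepsilon^3\rceil$. The running time is $(K\Lambda\gamma/\varepsilon)^{O(1)}$.*

*(c) The game is arbitrary, $k=\infty$ and $T=\lceil512\,\Gamma\Lambda^2\gamma/\varepsilon^2\rceil$. The running time is $(N\Gamma\Lambda\gamma/\varepsilon)^{O(1)}$.*

Parts (a) and (b) are the new results. Part (c) is a bound of a known kind, included to show that the same algorithm covers the original regime.

*Proof.* Call $i\in I(n)$ *rare* if

$$p(i):=\max_s\Pr_\omega[\text{the play of }(s,\omega)\text{ meets }i]<\eta/K .$$

Apply Claim 1 to the utility of $n$ and to the indicator that the play meets a rare information set of $n$. With probability at least $1-\delta$, the conclusions of Claims 1 and 2 both hold. Then $r_\phi(s^t)\le\tilde r_{\phi,t}+2\eta$ for all $\phi$ and $t$. Since $2\eta\le\varepsilon/4$, it remains to bound the right-hand side of Claim 2 by $3\varepsilon T/4$.

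For (a), take $J=J_n$ from Claim 3. After division by $T$, the bound is

$$\Lambda\sqrt{32KF\gamma/T}+W^2(3/4)^k+2WkKF/T ,$$

and each term is at most $\varepsilon/4$.

For (b), $\mathrm{Exit}(y)=0$. Let $J$ consist of the information sets that $y$ allows and that are not rare. Suppose that $y$ allows $i$ and the play of some $(s,\omega)$ meets $i$. Then so does the play of $(y,s_{-n},\omega)$. Hence $i$ has a node in the *other* player's best-response tree against $y$ and $\omega$. This tree does not depend on $s$ and has at most $\Lambda$ nodes. Taking expectations over $\omega$ gives $\sum_{i:\,y\text{ allows }i}p(i)\le\Lambda$. Thus $|J|\le K\Lambda/\eta$, and the first term of Claim 2 is at most $\varepsilon T/4$.

The plays of $(y,s^t_{-n})$ meet at most $K$ information sets of $n$, so they meet a rare one with probability at most $\eta$. By Claim 1, this happens for at most a $2\eta$ fraction of the scenarios in round $t$. Each play contains at most $d$ information sets of $n$. Therefore $\mathrm{Out}(y,J)\le2\eta dT=\varepsilon T/4$.

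For (c), take $J=I(n)$. Both error terms vanish, and the first term is at most $\varepsilon T/4$.

In all cases the algorithm visits at most $WMT$ nodes. In each round it spends $\Lambda^{O(1)}$ steps on every information set seen so far and on every visited node. The total is $NMT^2\Lambda^{O(1)}$ steps. The stated bounds follow, using $F=(N\Lambda/\varepsilon)^{O(\nu\log2d)}$ in (a) and $K\le\Gamma$ in (c). □

### 3.1 SCENARIO SAMPLING

*Proof of Claim 1.* Fix $t$ and $n$, and condition on the past and on $s^t$. Call two strategies of $n$ equivalent if they give the same play against $s^t_{-n}$ in every scenario. We show that there are at most $\Lambda^K$ classes.

Build a partial strategy one action at a time. Call an unassigned information set *eligible* if its history is fully assigned and agrees with the assignment, and it has a node in $\mathcal T_n(s^t,\omega)$ for some $\omega$. While an eligible set exists, take the first one in a fixed order and assign one of its at most $\Lambda$ actions.

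Every assigned set is met, in some scenario, by every completion of the assignment. The process therefore stops after at most $K$ assignments. When it stops, all completions are equivalent. Every strategy is a completion of some outcome of the process, which proves the count.

By Hoeffding's inequality and a union bound over rounds, players, functions and classes, the failure probability is at most $4NT\Lambda^Ke^{-2M\eta^2}\le\delta/2$. □

### 3.2 REGRET TABLES

*Proof of Claim 2.* Fix $n$. Let $R_t$ be the vector of all table entries of $n$ after round $t$. Let $\Delta_t=R_t-R_{t-1}$, which is zero at closed information sets.

*The positive part of the tables is small.* Condition on the past and consider an open $i$. The values $v_t(i,\cdot)$ depend only on the scenarios, on $s^t_{-n}$, and on the actions of $n$ strictly after $i$. They are therefore independent of the actions drawn at $i$ and at the information sets in its history. Writing $\bar v$ for their expectations, Eqs. (1) and (2) give

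$$\mathbb E\sum_{\sigma,b}R^+_{t-1}[i,\sigma,b]\,\Delta_t[i,\sigma,b]=\sum_{a,b}x_t(a\mid i)\,Q(a,b)\,\bigl(\bar v(b)-\bar v(a)\bigr)=0 .$$

Thus $\langle R^+_{t-1},\Delta_t\rangle$ is a martingale difference.

At most $d+1\le\Lambda$ triggers $\sigma\preceq i$ have $z_\sigma(s^t)=1$. Moreover, $|\Delta_t[i,\sigma,b]|\le w_t(i)\le1$ and $\sum_iA_iw_t(i)\le\Lambda$. Hence $\|\Delta_t\|^2\le\Lambda^2$ in the Euclidean norm, and

$$\|R_t^+\|^2\le\|R^+_{t-1}+\Delta_t\|^2\le\|R_{t-1}^+\|^2+2\langle R^+_{t-1},\Delta_t\rangle+\Lambda^2 .$$

Let $B=32\Lambda^2T\gamma$. Stop the martingale $\sum_t2\langle R^+_{t-1},\Delta_t\rangle$ at the first $t$ with $\|R^+_t\|^2>B$. Its increments are at most $2\Lambda\sqrt B$ in absolute value. If it stops by round $T$, its final value exceeds $B-\Lambda^2T\ge B/2$. By Azuma's inequality, this has probability at most $\exp(-B/(32\Lambda^2T))=\delta/(2N)$. So with probability at least $1-\delta/2$, every player has $\|R_T^+\|\le\sqrt B$.

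*The tables bound the regret.* Fix $\phi=(\sigma,y)$, a round with $z_\sigma(s^t)=1$, and a sampled $\omega$. List in order the information sets $i_1,\dots,i_r$ of $n$ that satisfy $\sigma\preceq i_j$ and lie on the play of $(y,s^t_{-n},\omega)$.

If $r=0$, the deviation does not change the play. Otherwise the deviating play is that of $(y,s^t_{-n},\omega)$, and the play of $(s^t,\omega)$ passes through the same node of $i_1$. Since $v_t(i_j,y_{i_j};\omega)=v_t(i_{j+1},s^t_{i_{j+1}};\omega)$ for $j<r$, the gain from deviating is

$$\sum_{j=1}^r\bigl(v_t(i_j,y_{i_j};\omega)-v_t(i_j,s^t_{i_j};\omega)\bigr).$$

The closed sets, if there are any, form a suffix of the list, and their terms telescope to at most 1. Any other $i\succeq\sigma$ allowed by $y$ has $v_t(i,\cdot\,;\omega)=0$. Averaging over scenarios and summing over rounds, we obtain

$$\sum_t\tilde r_{\phi,t}\le\sum_{i\succeq\sigma,\ y\text{ allows }i}R_T[i,\sigma,y_i]+\mathrm{Exit}(y).$$

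By Cauchy–Schwarz, the terms with $i\in J$ sum to at most $\sqrt{|J|B}$. The other terms sum to at most $\mathrm{Out}(y,J)$. □

### 3.3 BALLOTS

The arguments in this section are deterministic. Fix a completed run. Write $|\xi|$ for the weight of a vote $\xi$, so that $\sum_\xi|\xi|\le WT$. A vote is always traced using the leaders of the round in which it was cast.

For a ballot $\beta$, let $c(b,0)$ be the total weight that passed through $\beta$ with bit $b$ while $b$ was the leader. Let $c(b,1)$ be the weight that passed with bit $b$ as a dissent. The final tally of $b$ is $c(b)=c(b,0)+c(b,1)$.

We will use induction from later ballots of a player to earlier ones. It relies on the following observation.

> **Partition property.** The votes counted in $c(b,\text{flag})$ split into those with no further step of this player and, for certain later ballots $\beta'$, the *entire* set of votes through $\beta'$.

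Indeed, the step of $\beta'$ determines the preceding step and the bit chosen there. The flag string of $\beta'$ determines the preceding flag string and the flag appended there. This property is the reason for indexing ballots by flags.

We first show that a fixed strategy seldom dissents often. Call a passage through a ballot *mature* if the two tallies summed to at least $W$ at the start of the round. The immature passages through any one ballot have total weight at most $2W$. Let $\mathrm{mat}_n(\xi)$ be the number of mature dissents of player $n$ in $\xi$.

**Claim 5.** *For every player $n$ and every pure strategy $y$ of $n$,*

$$\sum_{\xi\text{ agrees with }y}|\xi|\,(4/3)^{\mathrm{mat}_n(\xi)}\le WT .$$

*Proof.* For a ballot $\beta$ of $n$, let $S(\beta)$ be the same sum restricted to votes through $\beta$, counting only the dissents at $\beta$ or later. We prove by induction that $S(\beta)\le c(0)+c(1)$.

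We may assume that some vote through $\beta$ agrees with $y$. All such votes use the same bit $b$ at $\beta$. If no mature dissent with bit $b$ occurred at $\beta$, the partition property and the induction hypothesis give $S(\beta)\le c(b)$.

Otherwise, the bit $1-b$ was once the leader when the tallies summed to at least $W$. Hence $c(1-b)\ge W/2$. Consider the last round in which $b$ was not the leader. At its start, the tally of $b$ was at most $c(1-b)$, and the round added at most $W$. Therefore

$$c(b,1)\le c(1-b)+W\le3\,c(1-b).$$

The partition property and the induction hypothesis now give

$$S(\beta)\le c(b,0)+\tfrac43\,c(b,1)\le c(b)+c(1-b).$$

To finish, sum over the ballots of $n$ with an empty flag string, and add the votes in which $n$ does not move. □

We next show that following the current leaders seldom leads far from the final ones. The *final leader* of a ballot is its leader after round $T$. Call a passage *stale* if its bit was the leader at the time but is not the final leader. Let $\mathrm{sta}_n(\xi)$ and $\mathrm{dis}_n(\xi)$ count the stale passages and the dissents of $n$ in $\xi$.

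**Claim 6.** *For every player $n$,*

$$\sum_\xi|\xi|\,(3/2)^{\mathrm{sta}_n(\xi)}\,(1/2)^{\mathrm{dis}_n(\xi)}\le WT .$$

*Proof.* Consider a ballot $\beta$ with final leader $b$. In every round, the larger tally grows by at least the weight given to that round's leader. Summing over rounds yields $c(0,0)+c(1,0)\le c(b)$, that is,

$$c(1-b,0)\le c(b,1).$$

Let $S(\beta)$ be the sum in the claim restricted to votes through $\beta$, counting only the passages at $\beta$ or later. By the partition property and induction,

$$S(\beta)\le c(b,0)+\tfrac32\,c(1-b,0)+\tfrac12\,c(b,1)+\tfrac12\,c(1-b,1)\le c(0)+c(1).$$

We conclude as in Claim 5. □

*Proof of Claim 3.* In any vote, each player dissents at most $k-1+\lceil\log_2\Lambda\rceil\le2k$ times. This is because dissents occur only at open information sets: the player whose tree produced the vote stops at a closed set, and the other players follow the leaders there.

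Call a vote *typical* if every player has at most $5k$ stale passages in it. By Claim 6, the total weight $Z$ of the atypical votes satisfies

$$Z\le N\cdot WT\cdot2^{2k}(2/3)^{5k}=NWT\,(128/243)^k\le NWT\,(3/4)^k.\tag{4}$$

*Typical votes come from few profiles.* A player has at most $dk$ steps on any path. A *pattern* selects at most $7k$ of the positions $1,\dots,dk$ and assigns a bit and a flag to each. Unselected positions have flag 0. The number of patterns is at most

$$\sum_{j\le7k}\binom{dk}{j}4^j\le(4d)^{7k}(1+1/d)^{dk}\le(4d)^{7k}e^k\le(5d)^{7k}.$$

A pattern defines a pure strategy as follows. Consider a step $e$ at position $j$ in its player's sequence. If $j$ is selected, choose the assigned bit. Otherwise choose the final leader of the ballot $(e,f)$, where $f$ consists of the first $j-1$ flags of the pattern.

Given a typical vote, form a pattern for each player by recording the bits and flags of that player's dissents and stale passages. At every other passage, the flag is 0 and the bit is the final leader. The vote therefore agrees with the resulting profile $s$, and it is an initial segment of the play of $(s,\omega)$ for the scenario $\omega$ that produced it.

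Let $J_n$ consist of the information sets of $n$ met by the play of some pattern profile in some scenario. Only the patterns of the players in $P_n$ matter. There are at most $F$ choices of these, so $|J_n|\le KF$. Similarly, typical votes pass through at most $kKF$ ballots of $n$. Such a ballot is determined by the patterns of $P_n$, one of at most $K$ information sets, and one of at most $k$ positions in the codeword of the action taken there.

*Bounding* $\mathrm{Out}$. Suppose that an open $i\notin J_n$ has a node in $\mathcal T_n(s^t,\omega)$. The earlier information sets of $n$ are also open, so this node is an inner node of the pruned tree. It lies on a vote from that tree, and this vote must be atypical. Each vote contains at most $d$ such nodes. Hence $\mathrm{Out}(y,J_n)\le dZ$.

*Bounding* $\mathrm{Exit}$. Suppose that the play of $(y,s^t_{-n},\omega)$ meets a closed information set of $n$. Its segment up to the first such set is a vote that agrees with $y$ and has at least $k$ dissents of $n$. Each such vote belongs to one of three groups.

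- It is atypical. These votes weigh at most $Z$.
- It is typical and has an immature passage of $n$. These votes weigh at most $2W\cdot kKF$.
- All its passages of $n$ are mature. By Claim 5, these votes weigh at most $WT(3/4)^k$.

Adding the bounds and using Eq. (4),

$$\mathrm{Out}(y,J_n)+\mathrm{Exit}(y)\le\bigl(1+(d+1)N\bigr)WT(3/4)^k+2WkKF .$$

Finally, $1+(d+1)N\le(d+2)N\le W$. □

## 4 LOWER BOUNDS

We now examine whether the parameters of Theorem 4 are needed. In this section, an algorithm knows everything except the utilities. It queries the utilities of at most $q$ leaves and then outputs a distribution over profiles, in any format that requires no further queries. It must output an $\varepsilon$-EFCE with probability at least $2/3$. We use random instances, so we may fix the algorithm's coins.

The first result holds for each game tree separately. We assume in it that nature's information sets are singletons, as in the usual definition of an EFG.

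**Theorem 7.** *Fix such a game tree, with its information sets, of depth $D$. Let $\Lambda$, $K$ and $d$ take their exact values, and let $\varepsilon\le1/(10N)$. An algorithm that works for all utilities and all distributions of nature on this tree needs*

$$q\ge\max\left\{\frac{2\Lambda}{3(D+1)}-1,\ \frac{K}{10d}\right\}.$$

*Proof.* In both constructions, utilities are 0 or 1 and every player has a strategy that guarantees 1. Because of the empty trigger, an $\varepsilon$-EFCE then pays 1 to all players at once with probability at least $1-N\varepsilon\ge0.9$.

Choose $\mathcal T=\mathcal T_n(s,\omega)$ with $\Lambda$ nodes. It has $m\ge\Lambda/(D+1)$ leaves. Pick one of them, $\ell^*$, uniformly at random, and let nature play $\omega$ with certainty. Each player $n'\ne n$ receives 1 exactly when its actions on the path agree with $s_{n'}$. Player $n$ receives 1 at $\ell^*$ and at all leaves outside $\mathcal T$, and so guarantees 1 by playing toward $\ell^*$.

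All players receive 1 only if the play ends at $\ell^*$, so a correct output identifies $\ell^*$. A query reveals only whether the queried leaf is $\ell^*$. The success probability is thus at most $(q+1)/m$, which gives the first bound.

For the second bound, choose $s$ and $n$ attaining $K$. Among the $K$ information sets, select $m\ge K/d$ whose histories have equal length. No path meets two of them. In each, choose a node reached under $s$. The paths to these nodes branch only at nature's nodes, so we can set nature's distributions to reach each with probability $1/m$ under $s$.

Obtain $s'$ from $s$ by setting the action at each selected information set independently and uniformly to 1 or 2. Pay each player 1 exactly when its actions on the path agree with $s'$. A query depends on at most one of the random actions, and we reveal that action to the algorithm. If $q\le m/10$, then on average over the unrevealed actions, the output's play agrees with $s'$ with probability at most $0.1+0.9/2=0.55$. By Markov's inequality, the algorithm succeeds with probability at most $0.55/0.9<2/3$. □

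Theorems 4 and 7 together characterize the trees on which equilibria are easy to find.

**Corollary 8.** *Fix $N$ and $0<\varepsilon\le1/(10N)$. Consider a family of trees as in Theorem 7, indexed by $L$ and of depth polynomial in $L$. An $\varepsilon$-EFCE can be found for all utilities and distributions of nature with $2^{(\log L)^{O(1)}}$ queries if and only if $K$ and $\Lambda$ are both $2^{(\log L)^{O(1)}}$. For $N=2$, polynomially many queries suffice if and only if $K$ and $\Lambda$ are both polynomial in $L$.*

The next result shows that the exponent must grow linearly with the number of players, even without nature.

**Theorem 9.** *Let $m$ and $h$ be positive integers with $24\le mh\le2^h$. There is a game tree with $N=2m+1$ players, no chance moves and $\Lambda\le2^{4h}$ on which finding a $1/50$-EFCE needs more than $2^{mh/2}\ge\Lambda^{(N-1)/16}$ queries.*

*Proof.* The game has $B=mh$ turns, grouped into $m$ blocks of $h$. Each block has its own seeker and hider. In each turn, the seeker privately guesses a bit, and then the hider publicly announces one. The seeker receives the fraction of correct guesses in the block, and the hider receives one minus that fraction. A last player sees the announced string $X\in\{0,1\}^B$ and receives 1 for naming $g(X)$, where $g$ is a uniformly random Boolean function. A best-response tree has at most $2^h$ leaves, so $\Lambda\le2^h(2B+2)\le2^{4h}$.

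Consider an $\varepsilon$-EFCE with $\varepsilon=1/50$. A hider can secure $1/2$ by announcing uniform bits, so each seeker has accuracy at most $1/2+\varepsilon$. Hence no guessing strategy has accuracy above $1/2+2\varepsilon$. The guesses do not affect $X$. The entropy of a bit given the earlier bits is at least twice the error probability of the best guess. By the chain rule,

$$H(X)\ge(1-4\varepsilon)B=0.92\,B .$$

Suppose that $q\le2^{B/2}$, and let $Y$ be the set of strings occurring in queried leaves. Then $H(X)\le1+B-\Pr[X\in Y]\,B/2$. A correct output must therefore satisfy $\Pr[X\in Y]\le0.16+2/B\le1/4$.

Condition on a sequence of query answers whose output satisfies this inequality. The values of $g$ outside $Y$ are still uniform, so the last player's utility has expectation at most $1/4+3/8=5/8$. A correct output must give that player at least $0.98$. By Markov's inequality, this has probability at most $0.625/0.98<2/3$. □

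Finally, the algorithm of Dudík and Gordon can favor equilibria of high welfare. This feature cannot be kept within our bounds. Take the agenda game with only two players, and pay both of them 1 for a single hidden string of $L$ agreements and 0 otherwise. Playing that string is an equilibrium. Any output with more than half of its welfare identifies the string, which takes $\Omega(2^L)$ queries although $K,\Lambda=O(L)$.

## 5 CONCLUSION

We have shown that approximate EFCEs of succinct games can be computed in time independent of the sequence complexity. In terms of the best-response and chance complexities, the time is polynomial for two players and quasi-polynomial for any fixed number of players. A bound polynomial in these parameters and in the number of players is impossible.

Two questions remain open. For three or more players we have not obtained a polynomial bound in general, and we do not know whether the factor $\log 2d$ in the exponent is necessary. Also, our guarantee concerns one trigger at a time, like that of Dudík and Gordon. A player who combines $j$ triggers may gain up to $j\varepsilon$, and it would be interesting to control arbitrary combinations without returning to a dependence on $\Gamma$.
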